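# WHITNEY CONSTANTS, HAAR SUMS AND DENSITY ESTIMATION ON CONVEX BODIES CLOSE TO THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<\infty$ and differences of any fixed order, the largest $L^p$ Whitney constant of a centrally symmetric convex body in $R^d$ has exact order $2^{d/p}$. The lower bound comes from polytopes arbitrarily close to the cube. On these polytopes, though not on the cube itself, the constant $2^{d/p}$ in Ciesielski's estimate for Haar sums is optimal up to a factor $8^{1/p}$.

## 1. Introduction

Throughout, $d\ge2$ and $r\ge1$ are integers, $1\le p<\infty$, and $K\subset R^d$ is a convex body of volume $|K|$. *Symmetric* means centrally symmetric about some point. We write $\|\cdot\|_p$ for the norm of $L^p(K)$ and $|h|$ for the Euclidean norm. With $K(h)=K\cap(K-h)$ and $\Delta_hf(x)=f(x+h)-f(x)$, put

$$\omega_{r,p}(f;\delta)=\sup_{|h|_\infty\le\delta}\|\Delta_h^rf\|_{L^p(K(rh))},\qquad \omega_{r,p}(f)=\omega_{r,p}(f;\infty).\tag{1.1}$$

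If $K\subset Q=[0,1]^d$, let $P_mf$ be obtained by averaging $f$ over the sets $J\cap K$ of positive volume, where $J$ runs through the dyadic cubes of side $2^{-m}$. Let $C_{m,p}(K)$ be the least constant in

$$\|f-P_mf\|_p\le C_{m,p}(K)\,\omega_{1,p}(f;2^{-m}).\tag{1.2}$$

For $K=Q$ the function $P_mf$ is a Haar sum. Ciesielski [5, Proposition 2.14] controls the bias of the histogram by proving $C_{m,p}(Q)\le2^{d/p}$.

On the cube itself the exponential factor can be avoided by treating one coordinate at a time. Ciesielski's argument, however, uses only volumes. It survives small perturbations of the cube, and its one-cell version applies to every symmetric body. We show that in this generality the constant is essentially the right one.

The natural setting is that of the *Whitney constant* $w_{r,p}(K)$, the least constant in

$$\inf_{\deg q<r}\|f-q\|_p\le w_{r,p}(K)\,\omega_{r,p}(f),\qquad f\in L^p(K),\tag{1.3}$$

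where $q$ denotes a polynomial. It is an affine invariant of $K$. Our main result is

$$2^{(d-3)/p}\le\sup_{K\ \mathrm{symmetric}}w_{r,p}(K)\le\Big(2+\frac{C(r,p)}{d}\Big)2^{d/p}.\tag{1.4}$$

One polytope, as close to the cube as we wish, gives the lower bound for all $r$ and $p$. The bound persists if the polynomials are replaced by any finite-dimensional space, and it has a counterpart for arbitrary density estimators. For nonsymmetric bodies we do not determine the exponential rate. We bound it from below by that of the fractional illumination numbers of polytopes.

Dekel and Leviatan [7] proved that $w_{r,p}(K)$ has a bound depending only on $d,r,p$. Growth with $d$ was studied in the uniform norm by Brudnyi and Kalton [3] (see also [11]). There it can be very slow: they prove $w_{2,\infty}(K)\le\frac12[\log_2d]+\frac54$ for every $K$. Dai and Prymak [6] used X-raying, a variant of illumination, as a sufficient condition for directional Whitney inequalities. For sharp Jackson constants for Haar polynomials and periodic functions, see [2]. We know of no earlier lower bound for $w_{r,p}$ that is exponential in $d$.

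## 2. Preliminaries

We first record what the argument of [5] gives. The mean of $f$ over a set $A$ is denoted by $f_A$.

**PROPOSITION 2.1.** (i) *If $K$ is symmetric, then $\|f-f_K\|_p\le2^{d/p}\omega_{1,p}(f)$.*

(ii) *If $K\subset Q$ and $|Q\setminus K|\le\eta2^{-dm}$ with $\eta<1$, then $C_{m,p}(K)\le(1-\eta)^{-1/p}2^{d/p}$.*

(iii) $C_{m,p}(Q)\le2^{1/p}d$.

Proof. For a convex set $A\subset K$ of positive volume, Jensen's inequality gives

$$\int_A|f-f_A|^p\le\frac1{|A|}\int_{A-A}dh\int_{A\cap K(h)}|\Delta_hf|^p.\tag{2.2}$$

For (i), take $A=K$ and use $|K-K|=2^d|K|$. For (ii), sum (2.2) over the sets $A=J\cap K$. They satisfy $|A|\ge(1-\eta)2^{-dm}$ and $A-A\subset[-2^{-m},2^{-m}]^d$.

On $Q$, the operator $P_m$ is the product of the contractions $P_m^{(i)}$ which average in the $i$-th variable. The one-dimensional form of (2.2) and Fubini's theorem give $\|f-P_m^{(i)}f\|_p^p\le2\omega_{1,p}(f;2^{-m})^p$. Telescoping yields (iii). ∎

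We need three known facts.

The first is John's theorem: every convex body has an affine image with $B\subset K\subset dB$, where $B$ is the Euclidean unit ball. If $K=-K$, a linear map suffices.

The second is the inequality of Acosta and Durán [1]: on a convex domain $A$ of diameter $D$,
$$\|u-u_A\|_{L^1(A)}\le\tfrac D2\|\nabla u\|_{L^1(A)}.$$
Let $\mu$ be a median of $u$. Apply this inequality to $|u-\mu|^p\operatorname{sgn}(u-\mu)$, which has median zero. A median minimizes the $L^1$ distance to constants, so Hölder's inequality gives $\|u-\mu\|_{L^p(A)}\le\frac{pD}2\|\nabla u\|_{L^p(A)}$. Therefore

$$\|u-u_A\|_{L^p(A)}\le pDd\,\max_i\|\partial_iu\|_{L^p(A)}.\tag{2.3}$$

The third is Kemperman's identity (see [10]). With $\tau_hf=f(\cdot+h)$,

$$\Delta_{h_1}\cdots\Delta_{h_r}=\sum_{G\subset\{1,\dots,r\}}(-1)^{|G|}\tau_{h_G^*}\Delta_{h_G}^r,\qquad h_G^*=\sum_{i\in G}h_i,\quad h_G=-\sum_{i\in G}\frac{h_i}i.\tag{2.4}$$

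It follows by expanding $\sum_{k=0}^r(-1)^{r-k}\binom rk\prod_{i=1}^r(I-\tau_{(1-k/i)h_i})$, in which only the term $k=0$ is nonzero.

The next lemma says that away from the boundary, Whitney's inequality costs only a power of $d$. The proof is the Steklov mean argument of [10], with attention to the dimension.

**LEMMA 2.5.** *Let $B\subset K\subset dB$, $0<\varepsilon<1$ and $f\in L^p(K)$. There is a polynomial $q$ of degree less than $r$ such that*

$$\|f-q\|_{L^p((1-\varepsilon)K)}\le2\,(16pr^3d^3/\varepsilon)^r\,\omega_{r,p}(f).$$

Proof. Put $K_0=(1-\varepsilon)K$, $\omega=\omega_{r,p}(f)$ and $a=\varepsilon/(2r^3d)$. Then $K_0+\varepsilon B\subset K$. Extend $f$ by zero. Let $U$ be a random vector with independent coordinates, each a sum of $r$ independent variables uniform on $[0,1]$. Define

$$f_s(x)=\mathrm Ef(x+sU),\qquad g=\sum_{j=1}^r(-1)^{j+1}\binom rjf_{ja}.$$

Since $f-g=(-1)^r\mathrm E\Delta_{aU}^rf$ and $|raU|\le\varepsilon$, we have $\|f-g\|_{L^p(K_0)}\le\omega$.

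The function $f_s$ belongs to $W_p^r(R^d)$, and

$$\partial_{i_1}\cdots\partial_{i_r}f_s(x)=s^{-r}\,\mathrm E\,\Delta_{se_{i_1}}\cdots\Delta_{se_{i_r}}f(x+sU'),$$

where $U'$ is $U$ with $r$ of its uniform summands removed. Expand the right side by (2.4). For $s\le ra$, all points at which $f$ is evaluated lie within $s(r\sqrt d+r^2)\le\varepsilon$ of $x$. For $x\in K_0$ they therefore lie in $K$. Hence
$$\|\partial^\alpha g\|_{L^p(K_0)}\le4^ra^{-r}\omega\qquad\text{for }|\alpha|=r.$$

Choose $q$ so that $\partial^\alpha(g-q)$ has mean zero on $K_0$ for all $|\alpha|<r$. Applying (2.3) $r$ times, with $D\le2d$, gives $\|g-q\|_{L^p(K_0)}\le(2pd^2)^r4^ra^{-r}\omega$. The lemma follows. ∎

## 3. Approximation on convex bodies

We now pass from the inner body to the whole of $K$. The use of a large symmetric subset is borrowed from work on covering numbers [9].

**THEOREM 3.1.** *If $K$ contains a symmetric convex body $S$, then*

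$$w_{r,p}(K)\le\Big(2+\frac{C(r,p)}d\Big)\Big(\frac{2^d|K|}{|S|}\Big)^{1/p}.$$

Proof. Assume $B\subset K\subset dB$. Put

$$S'=(1-d^{-2})S,\qquad \Gamma=\frac{2^d|K|}{|S'|},\qquad \varepsilon=\frac1{4rd^2},\qquad\omega=\omega_{r,p}(f).$$

Let $F=f-q$, with $q$ from Lemma 2.5. Then $\Delta_h^rF=\Delta_h^rf$ and $\|F\|_{L^p((1-\varepsilon)K)}\le C_1d^{5r}\omega$, where $C_1=C_1(r,p)$.

Let $x$ and $y$ be independent and uniform on $K$ and $S'$, respectively. Write $u=y-x$ and $z_t=x+tu$. For a random variable $Y$ put $[Y]=(|K|\,\mathrm E|Y|^p)^{1/p}$, so that $[F(x)]=\|F\|_p$.

Since $S'\subset K$ is symmetric, $S'-K$ lies in a translate of $-2K$. Thus $u$ ranges over a set of volume at most $2^d|K|$. The map $(x,y)\mapsto(z_t,u)$ preserves volume, so $(z_t,u)$ has density at most $1/(|K||S'|)$. Integrating first in $z_t$, we obtain

$$[\Delta_{\sigma u}^rF(z_t)]\le\Gamma^{1/p}\omega\qquad\text{for }0\le t<t+r\sigma\le1.\tag{3.2}$$

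Call $t\in[0,1]$ *good* if $t\ge\frac1{4r}$ and $|t-\frac12|\ge\frac1{2r}$. For good $t$ we have $z_t\in(1-\varepsilon)K$. Conditioning on $x$ or on $y$ shows that the density of $z_t$ is at most

$$\frac{\max(t,1-t)^{-d}}{|S'|}\le\Big(\frac{2r}{r+1}\Big)^d\frac1{|S'|}.$$

Consequently,

$$[F(z_t)]\le\Gamma^{1/p}\Big(\frac r{r+1}\Big)^{d/p}C_1d^{5r}\omega\qquad\text{for good }t.\tag{3.3}$$

Now consider

$$\Delta_{u/r}^rF(x)\quad(r\text{ odd}),\qquad\Delta_{u/r}^rF(x)-\Delta_{u/(2r)}^rF(z_{1/4})\quad(r\text{ even}).$$

In the even case the two terms containing $F(z_{1/2})$ cancel. In both cases the expression equals $(-1)^rF(x)$ plus a combination of values $F(z_t)$ at good $t$. The absolute values of the coefficients of this combination sum to at most $2^{r+1}$. By (3.2) and (3.3),

$$\|F\|_p\le\Gamma^{1/p}\omega\Big(2+2^{r+1}C_1d^{5r}\Big(\frac r{r+1}\Big)^{d/p}\Big).$$

It remains to note that $|S'|\ge(1-1/d)|S|$. ∎

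The next proposition indicates where to look for a lower bound. The exponential factor disappears if the modulus is summed over all scales. An extremal function must therefore be rough on exponentially many scales.

**PROPOSITION 3.4.** *Let $K=-K$ and $\Omega(s)=\sup_{h\in sK}\|\Delta_hf\|_{L^p(K(h))}$. Then*

$$\inf_{c\in R}\|f-c\|_p\le C(p)\,d^4\int_0^2\Omega(s)\frac{ds}s.$$

Proof. Assume $B\subset K\subset dB$, and let $x,y$ be independent and uniform on $K$. Put

$$\varepsilon_j=d^{-1}(1-1/d)^j,\qquad x_j=(1-\varepsilon_j)x,\qquad y_j=x_j+\varepsilon_jy\in K.$$

For $i=j$ and $i=j+1$, the point $x_i$ has density at most $4/|K|$. Given $x$, the vector $y_j-x_i$ is uniform on a translate of $\varepsilon_jK$ contained in $(1+1/d)\varepsilon_jK$. In the notation of the preceding proof, it follows that $[f(y_j)-f(x_i)]^p\le4e\,\Omega(2\varepsilon_j)^p$. Dilations are continuous in $L^p$, so

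$$[f(x)-f(x_0)]\le8e\sum_{j\ge0}\Omega(2\varepsilon_j)\le8ed\int_0^2\Omega(s)\frac{ds}s.$$

Lemma 2.5 with $r=1$ and $\varepsilon=1/d$ gives a constant $c$ with $[f(x_0)-c]\le C(p)d^4\Omega(2)$. Finally, $\Omega(2)\le2\Omega(1)\le3\int_1^2\Omega(s)\,ds/s$. ∎

## 4. Polytopes with large Whitney constants

A narrow peak close to an extreme point $v$ contributes to a long difference only if $v+h$ or $v-h$ is nearly in $K$. It also contributes to differences whose step is comparable with its own width. We make the second contribution negligible by giving every peak its own scale.

**LEMMA 4.1.** *Let $v_1,\dots,v_M$ be extreme points of $K$, with repetitions allowed. Suppose that for every $h\ne0$ at most $\theta M$ indices $i$ satisfy $v_i+h\in K$. Let $\eta>0$ and let $N$ be a multiple of $M$. Then there are disjoint balls $A_1,\dots,A_N\subset K$, of total volume less than $\eta$, such that the functions $g_i=|A_i|^{-1/p}\chi_{A_i}$ satisfy*

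$$\omega_{r,p}\Big(\sum_{i=1}^Nc_ig_i\Big)\le(2\theta N)^{1/p}+2^r+2\qquad\text{whenever all }|c_i|\le1.\tag{4.2}$$

Proof. Extend the sequence $(v_i)$ periodically. For every $\rho>0$ there is $\delta(\rho)>0$ such that, for all $|h|\ge\rho$:

(a) at most $\theta N$ indices $i\le N$ satisfy $\operatorname{dist}(v_i+h,K)\le\delta(\rho)$;

(b) for no $i$ are both $v_i+h$ and $v_i-h$ within distance $\delta(\rho)$ of $K$.

Indeed, otherwise let $\delta\to0$ and pass to a subsequence along which the offending indices are fixed and $h$ converges. The limit is nonzero. It contradicts either the hypothesis or the extremality of some $v_i$.

Define $\kappa>0$ by $2^r((r+1)N\kappa)^{1/p}=1/N$, and put $\rho_0=1$. We choose $A_i$ and then $\rho_i$, for $i=1,\dots,N$ in turn.

Let $A_i$ be a closed ball in the interior of $K$, disjoint from the earlier balls, and contained in the ball of radius $\min_{j<i}\delta(\rho_j)$ about $v_i$. This is possible because the earlier balls have positive distance from the boundary. Take $A_i$ so small that $|A_i|<\eta/N$ and $|A_i|\le\kappa|A_j|$ for $1\le j<i$. By continuity of translations, choose $0<\rho_i<\rho_{i-1}$ with

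$$\|\Delta_h^rg_i\|_{L^p(R^d)}\le1/N\qquad\text{for }|h|\le\rho_i.$$

Fix $h$ and put $u_i=\chi_{K(rh)}\Delta_h^rg_i$. Let $j\ge0$ be the least index with $\rho_j\le|h|$, or $j=N+1$ if there is none. The functions $u_i$ with $i<j$ have norm at most $1/N$. The function $u_j$, if present, has norm at most $2^r$. Together these contribute at most $2^r+1$ to (4.2).

Let $i>j$ and $\delta=\delta(\rho_j)$. Suppose that $x\in K(rh)$ and $x+kh\in A_i$, where $0\le k\le r$. If $k<r$, then $\operatorname{dist}(v_i+h,K)\le\delta$. If $k>0$, then $\operatorname{dist}(v_i-h,K)\le\delta$. By (b), only $k=0$ or $k=r$ can occur, and not both for the same $i$. Hence $\|u_i\|_p\le1$. By (a), applied to $h$ and $-h$, at most $2\theta N$ of these functions are nonzero.

Finally, $|u_i|\le2^r|A_i|^{-1/p}$, and the set $\{u_i\ne0\}$ has volume at most $(r+1)|A_i|$. Redefine $u_i$ to be zero on $\bigcup_{l>i}\{u_l\ne0\}$. By the choice of $\kappa$, this changes it by at most $1/N$ in norm. The modified functions have disjoint supports, so

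$$\Big\|\sum_{i>j}c_iu_i\Big\|_p\le(2\theta N)^{1/p}+1.\qquad∎$$

We now need a body with many vertices, few of which remain in the body under any one translation. The cube fails badly: a translation along an edge keeps half of its vertices.

Let $\Pi\subset R^{d-1}$ be a polytope with $0$ in its interior and with vertex set $V$. A vector $y$ *illuminates* $v\in V$ if $v+ty$ is interior to $\Pi$ for some $t>0$.

The next lemma removes nearly all the effect of translations along faces. It moves each vertex by $b$ into a new dimension and by $b^2$ inwards, with widely separated values of $b$. This device comes from the construction of large acute sets by Gerencsér and Harangi [8]. Their sets are not symmetric. Allowing one exceptional vertex lets us keep symmetry and treat an arbitrary polytope.

**LEMMA 4.3.** *Let $Z=\Pi\times[-1,1]$ and $0<\varepsilon<1$. There is a polytope $K$ with $(1-\varepsilon)Z\subset K\subset Z$, and vertices $v'$ of $K$ indexed by $v\in V$, with the following property. For every $h=(y,s)\ne0$, at most one $v\in V$ that is not illuminated by $y$ satisfies $v'+h\in K$. If $\Pi=-\Pi$, we can take $K=-K$.*

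Proof. Choose vectors $\xi_v$ and a number $\gamma>0$ such that $\xi_v\cdot v=1$ and $\xi_v\cdot w\le1-\gamma$ for $w\in V\setminus\{v\}$. Put $H=\max|v|$ and $L=\max|\xi_v|$.

Choose nonzero numbers $b_v$ with $|b_v|\le\varepsilon/5$ and $8b_v^2\le\gamma$. Require that, for $v\ne w$, either $b_v$ and $b_w$ have opposite signs, or they differ by a factor greater than $\max(2,64HL/\gamma)$. If $\Pi=-\Pi$, arrange also that $b_{-v}=-b_v$. In all cases $|b_v-b_w|\ge|b_v|/2$ for $v\ne w$. Define

$$v'=\big((1-b_v^2)v,\ b_v\big),\qquad K=\operatorname{conv}\big(\{v':v\in V\}\cup(1-\varepsilon)Z\big).\tag{4.4}$$

The inclusions and the symmetry are clear.

Fix $v$ and write $b=b_v$. The functional $(x,t)\mapsto\xi_v\cdot x+2bt$ equals $1+b^2$ at $v'$. It is at most $1+b^2-(b-b_w)^2$ at any other $w'$, and at most $1$ on $(1-\varepsilon)Z$. Thus $v'$ is a vertex of $K$.

Suppose that $v'+h\in K$ and that $y$ does not illuminate $v$. We claim that

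$$\frac{|y|}{16H}\le-\frac sb\le\frac{4L|y|}\gamma.\tag{4.5}$$

Some facet of $\Pi$ through $v$ has a normal $\xi$ with $\xi\cdot v=1$, $\xi\cdot x\le1$ on $\Pi$, and $\xi\cdot y\ge0$. Let $e$ be a unit vector with $e\cdot y=|y|$. Consider

$$\Lambda_1(x,t)=\Big(\xi+\frac{b^2}{8H}e\Big)\cdot x+2bt.$$

For $w\ne v$,

$$\Lambda_1(w')\le1+\tfrac98b^2-(b-b_w)^2\le1+\tfrac78b^2\le\Lambda_1(v').$$

On $(1-\varepsilon)Z$ we have $\Lambda_1\le1-\varepsilon+b^2/8+2|b|\le1$. So $\Lambda_1$ attains its maximum over $K$ at $v'$, and $\Lambda_1(h)\le0$. This gives $b^2|y|/(8H)+2bs\le0$, the left half of (4.5).

Next put $\lambda=8b^2/\gamma\le1$ and

$$\Lambda_2(x,t)=\big((1-\lambda)\xi+\lambda\xi_v\big)\cdot x-2bt.$$

Then $\Lambda_2(v')=1-3b^2$. For $w\ne v$,

$$\begin{aligned}\Lambda_2(w')&\le(1-b_w^2)(1-8b^2)-2bb_w\\&=1+b^2-(b+b_w)^2-8b^2(1-b_w^2)\le1-3b^2.\end{aligned}$$

On $(1-\varepsilon)Z$ we have $\Lambda_2\le1-\varepsilon+2|b|\le1-3b^2$. Hence $\Lambda_2(h)\le0$. This gives $-2bs\le\lambda L|y|$, the right half of (4.5).

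Since $h\ne0$, (4.5) forces $y\ne0$. If (4.5) held for two vertices $v$ and $w$, then $b_v$ and $b_w$ would have the same sign and would differ by a factor of at most $64HL/\gamma$. This was excluded. ∎

The *fractional illumination number* $I^*(\Pi)$, introduced by Naszódi [13], is the least total weight of a system of nonnegatively weighted directions that illuminates each vertex with weight at least $1$. A direction illuminates at most one vertex of a cube, so $I^*([-1,1]^{d-1})=2^{d-1}$.

We can now prove the main lower bound.

**THEOREM 4.6.** *Let $K$ be the polytope of Lemma 4.3. Let $r\ge1$ and $1\le p<\infty$, and let $X$ be a finite-dimensional subspace of $L^p(K)$. If*

$$\inf_{u\in X}\|f-u\|_p\le C\,\omega_{r,p}(f)$$

*for all bounded probability densities $f$ on $K$, then $C\ge(I^*(\Pi)/4)^{1/p}$.*

Proof. There are finitely many possible sets of illuminated vertices, so $I^*=I^*(\Pi)$ is the value of a finite linear program. By duality there is a probability measure on $V$, with rational weights, giving mass at most $1/I^*$ to the set illuminated by any one direction. Every vertex is illuminated by some direction, so each single vertex also has mass at most $1/I^*$.

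List the points $v'$ with multiplicities proportional to these weights. By Lemma 4.3, the hypothesis of Lemma 4.1 holds with $\theta=2/I^*$.

The function $g=N^{-1/p}\sum g_i$ is a positive multiple of a bounded density. It vanishes outside a set $A$ with $|A|<\eta$, and

$$\|g\|_p=1,\qquad\omega_{r,p}(g)\le(4/I^*)^{1/p}+(2^r+2)N^{-1/p}.$$

A best approximation $u\in X$ to $g$ satisfies $\|u\|_p\le2$ and $\|g-u\|_p\ge1-\|u\|_{L^p(A)}$. The ball of radius $2$ in $X$ is compact, so $\|u\|_{L^p(A)}\to0$ uniformly on this ball as $\eta\to0$. Let $\eta\to0$ and $N\to\infty$. ∎

Take $\Pi=[-1,1]^{d-1}$. Let $K_\varepsilon\subset Q$ be the image of the symmetric polytope (4.4) under the homothety carrying $[-1,1]^d$ onto $Q$. It contains the cube of side $1-\varepsilon$ concentric with $Q$.

**COROLLARY 4.7.** *For all $0<\varepsilon<1$, $r\ge1$, $m\ge0$ and $1\le p<\infty$,*

$$w_{r,p}(K_\varepsilon)\ge2^{(d-3)/p},\qquad C_{m,p}(K_\varepsilon)\ge2^{(d-3)/p}.$$

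*Consequently (1.4) holds. Moreover, as convex bodies $K\subset Q$ tend to $Q$ in the Hausdorff metric,*

$$2^{(d-3)/p}\le\limsup_{K\to Q}C_{m,p}(K)\le2^{d/p}.$$

Proof. Apply Theorem 4.6 to the polynomials of degree less than $r$ and to the range of $P_m$. The upper bounds are Theorem 3.1 with $S=K$, and Proposition 2.1(ii). ∎

For large $d$, every convex body $K$ contains a symmetric convex body of volume at least $e^{cd}2^{-d}|K|$, where $c>0$ is absolute. This was proved in [4] with $c$ proportional to the inverse square of the isotropic constant, which is bounded by [12]. Theorems 3.1 and 4.6 thus give the following.

**COROLLARY 4.8.** *For large $d$, with suprema over all polytopes $\Pi\subset R^{d-1}$ with nonempty interior and all convex bodies $K\subset R^d$,*

$$\tfrac14\sup_\Pi I^*(\Pi)\le\sup_Kw_{r,p}(K)^p\le C(r,p)\,(4e^{-c})^d.$$

An extension of the upper bound $O(2^{d/p})$ to all convex bodies, for a single pair $r,p$, would therefore prove the fractional form of Hadwiger's illumination conjecture [13] for polytopes, up to a constant factor.

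## 5. Estimation of densities in $L^p$

Let $X_1,\dots,X_n$ be independent observations with density $f\in L^p(K)$, where $K\subset Q$. Let $f_{m,n}$ be their histogram on the cells $J\cap K$. A cell frequency differs from its expectation by at most $1$, and by at most $n^{-1/2}$ in the mean. Hence

$$\mathrm E\|f_{m,n}-P_mf\|_p^p\le n^{-1/2}\sum_J|J\cap K|^{1-p}.$$

As in [5, Section 4], for fixed $m$ this gives

$$(\mathrm E\|f-f_{m,n}\|_p^p)^{1/p}\le C_{m,p}(K)\,\omega_{1,p}(f;2^{-m})+o(1)\qquad\text{as }n\to\infty,\tag{5.1}$$

uniformly in $f$. We show that on $K_\varepsilon$ no choice of estimator removes the exponential factor from a bound of this form. The proof applies Assouad's method to the functions of Lemma 4.1.

**THEOREM 5.2.** *Let $K=K_\varepsilon$ and $t>0$, and assume $t\le2^{3-d}$ if $p=1$. Let $D_t$ be the set of bounded probability densities on $K$ with $\omega_{1,p}(f)\le t$. Then, for every $n$,*

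$$\tfrac12\,2^{(d-3)/p}\,t\le\inf_T\sup_{f\in D_t}(\mathrm E\|f-T\|_p^p)^{1/p}\le2^{d/p}\,t,$$

*where $T$ ranges over all estimators based on $X_1,\dots,X_n$.*

Proof. The upper bound holds for $T=1/|K|$, by Proposition 2.1(i).

For the lower bound, use Lemma 4.1 with $r=1$ and $2\theta=2^{3-d}$. Put $a=t/((2\theta N)^{1/p}+4)$ and

$$f_c=\frac1{|K|}+a\sum_{i=1}^Nc_i\Big(g_i-\frac{\|g_i\|_1}{|K|}\Big),\qquad c\in\{0,1\}^N.$$

Hölder's inequality gives $a\sum\|g_i\|_1\le t(2\theta)^{-1/p}\eta^{1-1/p}$. This is at most $1$, by assumption if $p=1$, and for small $\eta$ if $p>1$. Thus each $f_c$ is a density, and $f_c\in D_t$ by (4.2).

Suppose that $c$ and $c'$ differ only in the $i$-th place. The two laws of the sample have total variation distance at most $na\|g_i\|_1\le na$. Also, for $\eta<|K|$,

$$\|f_c-f_{c'}\|_{L^p(A_i)}\ge a':=a(1-\eta/|K|).$$

Integrating against the minimum of the two laws, we obtain

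$$\mathrm E_c\|f_c-T\|_{L^p(A_i)}^p+\mathrm E_{c'}\|f_{c'}-T\|_{L^p(A_i)}^p\ge2(1-na)(a'/2)^p.$$

Averaging over $c$ and summing over $i$ gives

$$\max_c\mathrm E_c\|f_c-T\|_p^p\ge N(1-na)(a'/2)^p.$$

As $N\to\infty$ and $\eta\to0$, the right side tends to $2^{-p}\,2^{d-3}t^p$. ∎

**COROLLARY 5.3.** *Suppose that estimators $T_n$ satisfy*

$$(\mathrm E\|f-T_n\|_p^p)^{1/p}\le C\,\omega_{1,p}(f)+o(1)$$

*uniformly over the bounded densities on $K_\varepsilon$. Then $C\ge\frac12\,2^{(d-3)/p}$.*

These statements concern bounds by a single value of the modulus. They do not assert an exponential loss on Lipschitz classes (compare Proposition 3.4).

**Examples.** 1. The polytope can be written down explicitly. For $\Pi=[-1,1]^{d-1}$ take $\xi_v=v/(d-1)$ and $\gamma=2/(d-1)$, so that $64HL/\gamma=32(d-1)$. Let $v_1,\dots,v_{2^{d-2}}$ be the sign vectors in $R^{d-1}$ with first coordinate $1$, and put $b_j=\varepsilon(40d)^{-j}$. The convex hull of $[-1+\varepsilon,1-\varepsilon]^d$ and the points

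$$\pm\big((1-b_j^2)v_j,\ b_j\big),\qquad j=1,\dots,2^{d-2},$$

has $2^{d-3}\le w_{1,1}\le2^d$ for every $0<\varepsilon<1$. Its limit as $\varepsilon\to0$ is the cube, which has $w_{1,1}\le2d$.

2. Corners are not essential. If convex bodies $K'\subset K_\varepsilon$ tend to $K_\varepsilon$, then restricting a fixed $f$ to $K'$ does not increase its modulus, and its best polynomial approximation error tends to that on $K_\varepsilon$. Hence $\liminf w_{r,p}(K')\ge w_{r,p}(K_\varepsilon)$. Thus (1.4) remains true when the supremum is restricted to smooth, strictly convex symmetric bodies.
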